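# Limits of Noiseless Delay-Doppler Recovery from Phase Coded Pulses and the Divisors of the Pulse Count

Claude

*Autonomous unpublished manuscript*

**Abstract**—A pulse Doppler radar that gives each of its $P$ pulses a random phase can separate echoes from $Q\ge2$ ambiguous range intervals. The known guarantee covers at most about $P/2$ targets, in each range bin under Nyquist sampling and in total under sub-Nyquist sampling. We study how far one can go beyond it for noiseless echoes and on-grid targets, and find that the answer depends on the divisors of $P$.

Fix $Q$, the fast-time sampler, an integer $\ell$ and $\varepsilon>0$, and let the least prime factor of $P$ be sufficiently large. With probability one, the random code then resolves every target pattern that any slow-time measurement matrix with $(1-\varepsilon)P$ rows can resolve. Under Nyquist sampling, at most $\ell$ scenes with up to $(\frac{\ell}{\ell+1}-\varepsilon)P$ targets in one range bin share an echo, and no code improves this constant.

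In contrast, if $k\ge3$ divides $P$, every phase code admits three scenes with the same echo and at most $2P-P/k+1$ targets altogether. For $Q=2$ and the least such $k$, we prove that random codes attain this limit to within one target.

## I. Introduction

A pulse Doppler radar with a high pulse repetition frequency receives the echo of a distant target only after later pulses have been sent. Changing the phase from pulse to pulse labels the echoes, so that the receiver can tell which pulse produced each of them.

Liu, Cohen, Huang, Liu and Eldar [1] analyzed this scheme together with the sub-Nyquist receiver of [2]. With $P$ pulses and $Q$ ambiguity orders, they proved that the slow-time matrix has spark $P-Q+2$ almost surely. Related spark results for Gabor frames appear in [3], [4]. It follows that $K$ suitable samples per pulse determine any scene with fewer than $\min\{(K+1)/2,(P-Q+2)/2\}$ targets. Under Nyquist sampling, the second bound applies to each range bin separately.

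The spark cannot be increased, but it describes only the worst pair of scenes. The receiver collects $KP$ samples, and the simulations in [1] recover scenes beyond the guarantee. This raises two questions. Which larger target patterns can be resolved? When uniqueness is lost, how many scenes fit the same echo?

Coding theory studies these questions under the names of maximal recoverability [5] and list decoding. The connection between list decoding and sparse approximation was developed in [6]. With $P$ measurements, the generalized Singleton bound [7], [8] limits lists of size $\ell$ to about $\ell P/(\ell+1)$ targets. Generic Reed–Solomon codes [9] and generic polynomial codes [10] attain this bound, and folded codes approach it [11]. Random Reed–Solomon codes [12] and subspace design codes [13] also match random linear codes on all local properties, up to a small loss in rate.

Those results use an independent parameter for every column, or group many columns into one symbol. A phase coded radar allows neither. Its Doppler frequencies lie on a fixed grid, and all $PQ$ columns are shifts and modulations of one sequence. The Johnson bound applies, but for fixed $Q$ it reaches only about $(Q-\sqrt{Q(Q-1)})P<0.59P$ targets. Recent results for Reed–Solomon codes with prescribed evaluation points [14], [15] reach capacity, with list sizes polynomial in the length.

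This paper makes three contributions, all for noiseless echoes and on-grid targets.

First, we introduce the *load* of a target pattern, a lower bound on the number of slow-time measurements that any linear system needs to resolve it. For a fixed sampler and fixed $Q$, random phase codes resolve every pattern of load at most $(1-\varepsilon)P$, where $\varepsilon\to0$ as the least prime factor of $P$ grows. These patterns can contain nearly $KP$ targets.

Second, under the same condition on $P$, random phase codes asymptotically attain the generalized Singleton bound for every fixed $Q$ and $\ell$.

Third, we construct ambiguities that affect every phase code when $P$ has a small divisor $k\ge3$. For odd $P$, they show that the condition on prime factors is necessary. For $Q=2$ we prove a matching bound at every $P\ge3$. In that case, up to an additive constant, a third scene first becomes possible at $2P/3$ targets if $P$ is prime, at $7P/12$ if $P$ is a power of two, and at $5P/9$ if $3$ divides $P$.

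Section II formulates the problem. Section III gives the recovery conditions, and Section IV treats small divisors. Section V concludes, and the two longer proofs are in the appendices.

*Notation:* Indices start at zero. We write $\mathbb Z_P$ for the integers modulo $P$, $P^-$ for the least prime factor of $P$, and $\omega=e^{-j2\pi/P}$. Column $c$ of a matrix $B$ is $B_c$. Transpose and Hermitian transpose are $(\cdot)^{\mathrm T}$ and $(\cdot)^{\mathrm H}$. The annihilator $(\cdot)^\perp$ refers to the bilinear pairing $u^{\mathrm T}v$, and $\|\cdot\|_0$ counts nonzero entries.

## II. Problem Formulation

### A. Signal model

We use the discrete model of [1], with $2\le Q\le P$. A *phase code* is a sequence $z[0],\dots,z[P-1]$ of numbers of modulus one, extended by $z[a]=0$ for $a<0$. In a *random code*, the $P$ phases are independent and uniform.

A target has a folded range bin $0\le n<N$, an ambiguity order $0\le q<Q$ and a Doppler bin $p\in\mathbb Z_P$. We call $c=(q,p)$ its *cell*. The target amplitudes form a scene $X\in\mathbb C^{N\times PQ}$, whose echo is

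$$
Y=AXB^{\mathrm T},\qquad B_{b,(q,p)}=\omega^{bp}z[b-q],\quad 0\le b<P. \tag{1}
$$

The sampler $A\in\mathbb C^{K\times N}$ is a partial Fourier matrix in [1]. We allow any matrix that does not depend on the code.

### B. Target patterns and their load

A *pattern* $S$ is a set of positions $(n,c)$. Put $S_c=\{n:(n,c)\in S\}$. A matrix $G$ with $PQ$ columns *resolves* $S$ if $X\mapsto AXG^{\mathrm T}$ is injective on the scenes supported in $S$. The scenes supported on a family of patterns have distinct echoes exactly when every union of two of these patterns is resolved.

For subspaces $E_c\subset\mathbb C^K$ indexed by the cells, define the *load*

$$
\Lambda=\max_{0\ne U\subset\mathbb C^K}\frac1{\dim U}\sum_c\dim(E_c\cap U), \tag{2}
$$

where $U$ ranges over subspaces. This is a form of the threshold quantity in [12]. The load $\Lambda(S)$ of a pattern is that of the spaces $E_c=\operatorname{span}\{A_n:n\in S_c\}$. If the columns $A_n$, $n\in S_c$, are dependent for some $c$, we set $\Lambda(S)=\infty$.

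If a matrix $G$ with $P'$ rows resolves $S$, then

$$
\Lambda(S)\le P'. \tag{3}
$$

Indeed, the columns within each cell must be independent, and $(v_c)\mapsto\sum_c v_cG_c^{\mathrm T}$ must be injective on $\bigoplus_cE_c$. This map sends $\bigoplus_c(E_c\cap U)$ into the space of matrices whose $P'$ columns lie in $U$, which has dimension $P'\dim U$.

### C. Scenes with a common echo

In the Nyquist regime $A$ is invertible, and (1) separates into one equation $y=Bx$ for each range bin. Here a scene is a vector $x\in\mathbb C^{PQ}$. Define

$$
\beta_\ell=\min\Big\{\sum_{i=0}^{\ell}\|x_i\|_0:\ x_0,\dots,x_\ell\text{ distinct},\ Bx_0=\dots=Bx_\ell\Big\}.
$$

Thus $\beta_1$ is the spark of $B$. If $(\ell+1)L<\beta_\ell$, every echo fits at most $\ell$ scenes with at most $L$ targets.

## III. Delay-Doppler Recovery Conditions

Both sampling regimes rest on the following converse to (3).

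**Theorem 1.** *For all $K,Q,t$ there are constants $\gamma=\gamma(K,Q)>0$ and $C=C(K,Q,t)$ with the following property. Let the subspaces $E_c\subset\mathbb C^K$ take at most $t$ distinct values and have load*

$$
\Lambda\le\big(1-C(P^-)^{-\gamma}\big)P.
$$

*For a random code, with probability one, the only solution of $\sum_c v_cB_c^{\mathrm T}=0$ with all $v_c\in E_c$ is zero.*

*Proof.* See Appendix A. ∎

### A. Recovery condition in the sub-Nyquist regime

**Theorem 2.** *Let $\varepsilon=C(P^-)^{-\gamma}$, with the constants of Theorem 1 for $K$, $Q$ and $t=2^N$. For a random code, with probability one, $B$ resolves every pattern with $\Lambda(S)\le(1-\varepsilon)P$. In particular, it resolves every pattern that is resolved by some matrix with at most $(1-\varepsilon)P$ rows.*

*Proof.* There are finitely many patterns, and each gives at most $2^N$ distinct spaces $E_c$. Apply Theorem 1 to $v_c=AX_c$. Since the load is finite, $v_c=0$ implies $X_c=0$. The last assertion follows from (3). ∎

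The competing matrix need not come from a pulse train, and it may be tailored to the pattern. The next corollary gives two explicit consequences.

**Corollary 1.** *On the event of Theorem 2, the following hold.*

1. *Suppose that every $K$ columns of $A$ are independent, where $K\le N$. Let $|S_c|<K$ for all $c$ and $\Lambda(S)\le(1-\varepsilon)P-1$. Then almost every scene supported in $S$ is the unique sparsest solution of (1).*
2. *Let $A$ be a partial Fourier matrix, so that $AA^{\mathrm H}=NI$. Suppose that $\|Au\|_2^2\ge\alpha K\|u\|_2^2$ whenever $\|u\|_0\le2h$, with $\alpha>0$. Then the scenes with at most $h$ targets in each cell and at most*

$$
L_0=\alpha\,\frac KN\,\frac{(1-\varepsilon)P}{2}
$$

*targets in each range bin have distinct echoes.*

*Proof.* 1) Adding a position $e$ to $S$ raises the load by at most one, so every $S\cup\{e\}$ is resolved. Let $S'\ne S$ with $|S'|\le|S|$. If the echoes supported in $S'$ included all those supported in $S$, the two spaces of echoes would coincide and $|S'|=|S|$. Then $S\cup\{e\}$ would be unresolved for $e\in S'\setminus S$. Hence each $S'$ explains only a proper subspace of the scenes supported in $S$.

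2) Let $S$ be the union of two such supports, and let $\Pi_c,\Pi_U$ be the orthogonal projections onto $E_c,U$. Then $\Pi_c\preceq(\alpha K)^{-1}\sum_{n\in S_c}A_nA_n^{\mathrm H}$, and so

$$
\sum_c\Pi_c\preceq\frac{2L_0N}{\alpha K}I=(1-\varepsilon)PI.
$$

Now use $\dim(E_c\cap U)\le\operatorname{tr}(\Pi_c\Pi_U)$. ∎

As an example of the first part, let $Q\ge K\ge2$ and place $L$ targets in distinct cells, with $L/N$ in each range bin. A proper subspace $U$ contains at most $\dim U$ columns of $A$, so the load is $L/K$. Thus $L$ can approach the total number $KP$ of samples. The second part allows arbitrary amplitudes, and scales the Nyquist allowance of about $P/2$ targets per bin by $\alpha K/N$.

### B. Recovery condition in the Nyquist regime

We first recall the standard obstruction. Let $x\ne0$ be a null vector of $B$ with $w$ nonzero entries. Split its support into nearly equal parts $Z_0,\dots,Z_\ell$, and set

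$$
x_i(c)=(h-i)\,x(c)\quad\text{for }c\in Z_h, \tag{4}
$$

with $x_i(c)=0$ elsewhere. These $\ell+1$ scenes differ by nonzero multiples of $x$, so they are distinct and share an echo. They have $\ell w$ targets in total and at most $\lceil\ell w/(\ell+1)\rceil$ each.

**Theorem 3.** *For all $Q$ and $\ell$ there are $C,\gamma>0$ such that a random code satisfies, with probability one,*

$$
\beta_\ell\ge\big(1-C(P^-)^{-\gamma}\big)\,\ell P.
$$

*Conversely, every phase code has $\beta_\ell\le\ell(P-Q+2)$, and admits $\ell+1$ distinct scenes with a common echo and at most $\lceil\ell(P-Q+2)/(\ell+1)\rceil$ targets each.*

*Proof.* As noted in [1], the columns with $q=Q-1$ have only $P-Q+1$ nonzero rows. They give a null vector with $w\le P-Q+2$, and (4) proves the converse.

For the lower bound we combine Theorem 1 with a partition argument of Chen and Zhang [11]. Choose $C,\gamma$ so that Theorem 1 holds for all $K\le\ell$ with $t=2^{\ell+1}$. Put $P'=(1-C(P^-)^{-\gamma})P$, which we may assume positive.

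For distinct scenes $x_0,\dots,x_n$ with a common echo, let $T_c=\{i:x_i(c)\ne0\}$. For a nonempty index set $I$, let

$$
w_c(I)=\min\{|T_c\cap I|,\ |I|-1\}.
$$

We show by induction on $n\le\ell$ that $\sum_cw_c(\{0,\dots,n\})\ge nP'$. The case $n=0$ is trivial.

Let $\mathcal H=\mathbb C^{n+1}/\mathbb C(1,\dots,1)$. Let $v_c\in\mathcal H$ be the class of $(x_i(c))_i$, and let $E_c$ be the image of the coordinate subspace on $T_c$. Then $v_c\in E_c$ and $\sum_cv_cB_c^{\mathrm T}=0$. Choose a subspace $U$, depending only on $(T_c)$, that maximizes

$$
\Phi(U)=\sum_c\dim(E_c\cap U)-P'\dim U.
$$

For $U'\supset U$, the image of $E_c$ in $\mathcal H/U$ meets $U'/U$ in dimension $\dim(E_c\cap U')-\dim(E_c\cap U)$. Hence, if $U\ne\mathcal H$, these images have load at most $P'$. There are finitely many choices of $(T_c)$, so almost surely Theorem 1 applies to all of them. It gives $v_c\in U$ for every $c$.

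The functionals $\xi_i(v)=v_i-v_0$ on $U$ are therefore distinct. They span the dual of $U$, and $u=\dim U\ge1$. Choose a basis among them, and let $F_h$ be the span of its first $h$ elements. Define

$$
I_0=\{0\},\qquad I_h=\{i:\xi_i\in F_h\setminus F_{h-1}\},\quad1\le h\le u.
$$

These nonempty classes partition $\{0,\dots,n\}$. Functionals taken from different classes are affinely independent. We claim that

$$
w_c(\{0,\dots,n\})\ge\sum_{h=0}^uw_c(I_h)+\dim(E_c\cap U). \tag{5}
$$

If $T_c$ contains every index, both sides equal $n$. Otherwise, suppose that exactly $e$ classes lie inside $T_c$. The left side then equals $\sum_hw_c(I_h)+e$. The functionals $\xi_i$ with $i\notin T_c$ agree on $E_c\cap U$ and come from $u+1-e$ classes. They impose at least $u-e$ independent equations, so $\dim(E_c\cap U)\le e$. This proves (5).

Sum (5) over $c$. The induction hypothesis and $\Phi(U)\ge\Phi(0)=0$ give the lower bound $(n-u)P'+uP'=nP'$. ∎

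## IV. Impact of the Divisors of the Pulse Count

The spark $P-Q+2$ does not depend on how $P$ factors, so one might expect the condition on $P^-$ to be removable. We now show that it is not. The construction uses the singularity of skew-symmetric matrices of odd order, a classical source of rank deficiency [16].

### A. Ambiguities shared by all phase codes

**Theorem 4.** *Let $k\ge3$ divide $P$, and put $T=2P-P/k+1$.*

1. *Every phase code admits three distinct scenes $x_0,x_1,x_2$ with $Bx_0=Bx_1=Bx_2$, at most $T$ targets in total, and at most $\lceil T/3\rceil$ targets each.*
2. *Let $K=2$, and let $A$ have three pairwise independent columns. There is a pattern that no phase code resolves, although a matrix with $\lceil T/2\rceil$ rows resolves it.*

*Proof.* We use only the orders $q=0,1$. For vectors $v_{q,p}\in\mathbb C^2$, put $f_q(b)=\sum_p\omega^{bp}v_{q,p}$. With $d_b=z[b-1]/z[b]$, so that $d_0=0$, the equation $\sum_cv_cB_c^{\mathrm T}=0$ becomes

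$$
f_0(b)+d_bf_1(b)=0,\qquad0\le b<P. \tag{6}
$$

Fix pairwise independent $e_0,e_1,e_2\in\mathbb C^2$, and let $n=P/k$. For each of the $n$ cosets $\Gamma$ of $n\mathbb Z_P$, the $3\times3$ matrix

$$
\Omega_{i,i'}=\det(e_i,e_{i'})\sum_{b\in\Gamma}d_b\,\omega^{(i+i')b}
$$

is skew-symmetric. It therefore has a null vector $\mu\ne0$. Define a solution of (6) by

$$
f_1(b)=\mathbf 1_\Gamma(b)\sum_{i=0}^2\mu_i\omega^{ib}e_i,\qquad f_0(b)=-d_bf_1(b).
$$

Its coefficients are $v_{q,p}=P^{-1}\sum_b\omega^{-bp}f_q(b)$.

The sum $\sum_{b\in\Gamma}\omega^{(i-p)b}$ is nonzero exactly when $p\equiv i\pmod k$. Hence $v_{1,p}\in\mathbb Ce_i$ if $p\equiv i\in\{0,1,2\}$, and $v_{1,p}=0$ for the other residues. It also follows that $v\ne0$.

If $p\equiv-i\pmod k$, then $\omega^{-bp}$ is a constant multiple of $\omega^{ib}$ on $\Gamma$. Thus $\det(e_i,v_{0,p})$ is a multiple of $(\Omega\mu)_i=0$, and $v_{0,p}\in\mathbb Ce_i$.

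For each $i$ we have found $2n$ cells in which $v_c\in\mathbb Ce_i$. Call them *line cells of type $i$*. Call the other $(k-3)n$ cells with $q=0$ *plane cells*. The solution vanishes in all remaining cells. Solutions from different cosets are independent, because their functions $f_1$ have disjoint supports. Some nonzero combination of them therefore vanishes in any $n-1$ prescribed line cells.

For part 2, take the $e_i$ to be columns of $A$. Delete $n-1$ line cells. Put the range bin of $e_i$ in each remaining line cell of type $i$, and the bins of $e_0,e_1$ in each plane cell. We have shown that no code resolves this pattern.

There remain $5n+1$ line cells, with at most $2n$ of each type. They can be grouped into pairs of different types, with at most one left over. Assign one row to each group and one to each plane cell, with entry $1$ on the assigned cells and $0$ elsewhere. This matrix resolves the pattern, and its number of rows is

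$$
\lceil(5n+1)/2\rceil+(k-3)n=\lceil T/2\rceil.
$$

For part 1, identify $\mathbb C^2$ with $\mathbb C^3/\mathbb C(1,1,1)$, and let the $e_i$ be the classes of the unit vectors. Lift each $v_c$ to a triple $(x_0(c),x_1(c),x_2(c))$, lifting zero to zero. Any such lift gives three scenes with a common echo. In a line cell of type $i$, use the lift supported on coordinate $i$. In a plane cell, we may make any one coordinate vanish.

Each scene starts with $(k-1)n$ available cells. Each plane cell, and each of the $n-1$ prescribed zeros, removes one cell from a scene of our choice. Spreading these removals evenly leaves at most

$$
3(k-1)n-(k-3)n-(n-1)=T
$$

targets in total, and at most $\lceil T/3\rceil$ in each scene.

The scenes are not all equal, since $v\ne0$. Suppose that two coincide, say $x_1=x_2$. Then every $v_c$ lies in $\mathbb Ce_0$, so $v_c=0$ in the line cells of types 1 and 2. Thus $x_0-x_1$ is a nonzero null vector with $w\le(k-1)n$ entries. Since $2w<T$, (4) supplies the three required scenes. ∎

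**Corollary 2.** *Fix $Q\ge2$, use random codes, and let $P\to\infty$ along a sequence of odd integers. The following are equivalent.*

1. *$P^-\to\infty$.*
2. *For every fixed $A$ and $\varepsilon>0$ and all large $P$ in the sequence, $B$ almost surely resolves every pattern that some matrix with at most $(1-\varepsilon)P$ rows resolves.*
3. *For every fixed $\ell$, $\beta_\ell/(\ell P)\to1$ almost surely.*

*Proof.* Theorems 2 and 3 show that the first statement implies the others. If it fails, one odd prime $k$ divides infinitely many terms. Theorem 4 then contradicts the second statement for a $2\times3$ partial Fourier matrix, and the third for $\ell=2$. ∎

### B. A matching bound for two ambiguity orders

**Theorem 5.** *Let $Q=2$ and $P\ge3$, and let $k$ be the least divisor of $P$ that is at least $3$. For a random code, with probability one,*

$$
2P-P/k\ \le\ \beta_2\ \le\ 2P-P/k+1.
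$$

*Proof.* The upper bound is Theorem 4. For the lower bound, see Appendix B. ∎

For example, take $Q=2$ and $P=20$, the pulse count used in [1]. A scene with at most 9 targets in a range bin is unique among such scenes. With up to 11 targets, a random code leaves at most two candidates. With 12 targets, every phase code leaves three candidates for some echo. A generic matrix of the same size leaves at most two with up to 13 targets [9].

## V. Conclusion

For a fixed sampler and fixed $Q$, random phase coding is asymptotically as good as any linear slow-time measurement on every target pattern, provided that the least prime factor of $P$ grows. Under the same condition it attains the best list size tradeoff for each fixed $\ell$. A fixed divisor $k\ge3$ of $P$ causes a loss proportional to $P$, which no choice of phases can prevent.

These results concern identifiability from noiseless echoes of on-grid targets. They give neither an efficient algorithm nor stability in noise. Our exponent $\gamma$ decreases extremely fast with $K$ or $\ell$, so the guarantees in Theorems 1–3 are asymptotic, whereas Theorems 4 and 5 apply at practical pulse counts. When $P$ has small divisors, the sharp value of $\beta_\ell$ remains open for $\ell\ge3$, and for $\ell=2$ with $Q\ge3$.

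## Appendix A: Proof of Theorem 1

We treat the code symbols as variables. Each symbol affects only $Q$ pulse intervals, so differentiating a null vector produces scenes whose echoes occupy few intervals. We show that translates of these echoes span a large space, and then deduce that the load is large.

We begin with two lemmas. The first uses the rectification idea of additive combinatorics [17]. It is the only place where the factorization of $P$ matters.

**Lemma 1.** *Let $s\ge1$ and $m\ge3$ be integers with $s^2m^s<P^-$, and let $J\subset\mathbb Z_P$ with $1\le|J|\le s$. Let $D$ be a $P\times P$ matrix over any field, with $D_{a,a'}\ne0$ exactly when $a'-a\in J$. Then $\operatorname{rank}D\ge(1-3/m)P$.*

*Consequently, a nonzero linear combination of at most $s$ characters $p\mapsto\omega^{hp}$ has at most $3P/m$ zeros in $\mathbb Z_P$.*

*Proof.* The case $|J|=1$ is clear, so let $|J|\ge2$. Divide $[0,1)^J$ into cubes of side $1/m$. One cube contains $(uh/P\bmod1)_{h\in J}$ for at least $P/m^s$ values of $u\in\mathbb Z_P$. Subtracting one of these values gives at least $P/m^s$ values of $u$ for which

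$$
uh/P\equiv\vartheta_h\pmod1,\qquad|\vartheta_h|<1/m\quad(h\in J).
$$

For $h\ne h'$, at most $P/P^-$ values of $u$ satisfy $u(h-h')=0$. Since $s^2/P^-<m^{-s}$, we can choose $u$ so that the $\vartheta_h$ are distinct. Let $h^*$ maximize $\vartheta_h$.

Let $\theta(a)$ be the fractional part of $ua/P$. Keep the rows $a$ with $\theta(a)\in[1/m,1-1/m)$, together with the columns $a+h^*$. Since $u\ne0$, $\theta$ is uniformly distributed on at least $P^->m$ equally spaced points. We therefore discard at most $3P/m$ rows.

Suppose that $a,a'$ are kept and $D_{a,a'+h^*}\ne0$. Then $a'+h^*=a+h$ for some $h\in J$. It follows that $\theta(a')+\vartheta_{h^*}=\theta(a)+\vartheta_h$, since both sides lie in $(0,1)$. Thus $a'=a$ or $\theta(a')<\theta(a)$. Ordered by $\theta$, the submatrix is triangular with nonzero diagonal.

The last assertion follows by applying the rank bound to the circulant matrix whose eigenvalues are the values of the given combination. ∎

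Let $\mathbb F=\mathbb C(z_a:a\in\mathbb Z_P)$ be the field of rational functions, and let $\partial_a=\partial/\partial z_a$. For a complex subspace $V$ of a coordinate space, write $V_{\mathbb F}$ for its span over $\mathbb F$. The second lemma is standard.

**Lemma 2.** *A subspace of $\mathbb F^n$ that is closed under every $\partial_a$ has a basis of complex vectors.*

*Proof.* Take its reduced echelon basis. The derivative of a basis vector lies in the subspace and vanishes at every pivot, so it is zero. ∎

Now put $V=\bigoplus_cE_c$. For $v\in V_{\mathbb F}$, define

$$
f_q(b)=\sum_p\omega^{bp}v_{q,p},\qquad(Mv)(b)=\sum_{q=0}^{Q-1}z_{b-q}f_q(b)\in\mathbb F^K,
$$

where $b$ and $b-q$ are taken modulo $P$. For $Q-1\le b<P$, this is column $b$ of $\sum_cv_cB_c^{\mathrm T}$, with $z[a]$ replaced by $z_a$. The *support* of $Mv$ is the set of $b$ for which $(Mv)(b)\ne0$.

Let $W$ be the span over $\mathbb F$ of all $v\in V_{\mathbb F}$ with $|\operatorname{supp}Mv|\le Q$. It contains every null vector of the echo map over $\mathbb F$. If $W=0$, this map is injective, so one of its maximal minors is a nonzero polynomial. A nonzero polynomial vanishes on a null subset of the torus, by induction on the number of variables. The conclusion of the theorem then holds.

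We therefore assume $W\ne0$ and prove that the load is close to $P$ or larger.

### Step 1: Symmetry

Let $V'\subset V$ be the smallest complex subspace with $W\subset V'_{\mathbb F}$. Consider the field automorphisms $\sigma:z_a\mapsto z_{a+1}$ and $\tau:z_a\mapsto\omega^az_a$. For $v'_{q,p}=\omega^{-p}\sigma(v_{q,p})$ and $v''_{q,p}=\omega^{-q}\tau(v_{q,p})$, we have

$$
(Mv')(b)=\sigma\big((Mv)(b-1)\big),\qquad(Mv'')(b)=\omega^{-b}\tau\big((Mv)(b)\big). \tag{7}
$$

Both transformations thus map $W$ onto itself. By minimality, $V'$ is invariant under the diagonal operators $\omega^{-p}$ and $\omega^{-q}$. Since $Q\le P$, their joint eigenvalues distinguish the cells. Hence

$$
V'=\bigoplus_cE'_c,\qquad E'_c\subset E_c.
$$

Let $\mathcal C=MV'_{\mathbb F}$. By (7), $\mathcal C$ is invariant under the shift $(\mathsf Sg)(b)=\sigma(g(b-1))$. The pairing $\langle\lambda,g\rangle=\sum_b\lambda(b)^{\mathrm T}g(b)$ satisfies $\langle\mathsf S\lambda,\mathsf Sg\rangle=\sigma\langle\lambda,g\rangle$.

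### Step 2: Echoes of small support

**Lemma 3.** *For every $I\subset\mathbb Z_P$, the restriction $\mathcal C|_I$ is spanned by restrictions of vectors in $\mathcal C$ whose support has size at most $Q(QK|I|+1)$.*

*Proof.* In the identity

$$
M\partial_av=\partial_a(Mv)-(\partial_aM)v,
$$

the last term is supported in $\{a,\dots,a+Q-1\}$. Each differentiation therefore adds at most $Q$ points to the support of $Mv$.

Let $W_i\subset V'_{\mathbb F}$ be the span of the derivatives of order at most $i$ of the generators of $W$. Then $\partial_aW_i\subset W_{i+1}$, and $MW_i$ is spanned by vectors with support of size at most $Q(i+1)$.

The map $Rv=(f_q(b))_{q<Q,\,b\in I}$ has complex coefficients and takes values in a space of dimension $QK|I|$. Hence $RW_i=RW_{i+1}$ for some $i\le QK|I|$. This space is closed under differentiation. By Lemma 2, it equals $Z_{\mathbb F}$ for a complex space $Z$.

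Now $W\subset(R^{-1}Z)_{\mathbb F}$, so minimality gives $RV'\subset Z$. Thus $RV'_{\mathbb F}=RW_i$. The lemma follows because $(Mv)|_I$ is a linear function of $Rv$. ∎

### Step 3: Independent families of translates

We construct vectors $g_1,\dots,g_r\in\mathcal C$ and $\lambda_1,\dots,\lambda_r\in(\mathbb F^K)^{\mathbb Z_P}$ such that

$$
\langle\lambda_i,g_i\rangle\ne0,\qquad\langle\lambda_i,\mathsf S^ag_{i'}\rangle=0\quad\text{for all }i'<i\text{ and all }a. \tag{8}
$$

The count below is the Følner set argument familiar from amenable group rings.

Start with $r=0$. Given $r\le K$ pairs, let $J$ be the union of $\{0\}$ and the supports of $g_1,\dots,g_r$. Put $I_0=\{0\}$ and $I_{n+1}=I_n-J$. Since $|I_n|\le(n+1)^{|J|}$, these sets cannot keep growing geometrically. One of them, $I$, satisfies

$$
|I-J|<(1+1/K)|I|
$$

and has size bounded in terms of $|J|$ and $K$. When $r=0$, it is $I=\{0\}$.

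At most $r|I-J|<(r+1)|I|$ of the translates $\mathsf S^ag_i$ have support meeting $I$. Suppose that $\dim\mathcal C|_I\ge(r+1)|I|$. Then some $\lambda_{r+1}$ supported in $I$ annihilates every translate but does not annihilate $\mathcal C$. Lemma 3 gives $g_{r+1}\in\mathcal C$ with $\langle\lambda_{r+1},g_{r+1}\rangle\ne0$ and support of size at most $Q(QK|I|+1)$. We add this pair and repeat.

Since $\dim\mathcal C|_I\le K|I|$, the process stops at some $r\le K$, with a set $I$ satisfying

$$
\dim\mathcal C|_I<(r+1)|I|. \tag{9}
$$

All the sets used have sizes bounded in terms of $K$ and $Q$. Fix an integer $s=s(K,Q)$ that bounds $|I|^K$ and every product $|\operatorname{supp}\lambda_i|\,|\operatorname{supp}g_i|$. Set

$$
\gamma=1/s,\qquad C=19\big(1+QK(t+1)\big),\qquad m=\lfloor(P^-)^\gamma/3\rfloor.
$$

If $(P^-)^\gamma<9$, the hypothesis of the theorem cannot hold. Otherwise $m\ge3$, $m\ge(P^-)^\gamma/6$ and $s^2m^s<P^-$, so Lemma 1 applies.

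Consider the $rP\times rP$ matrix with entries

$$
\langle\mathsf S^a\lambda_i,\mathsf S^{a'}g_{i'}\rangle=\sigma^a\langle\lambda_i,\mathsf S^{a'-a}g_{i'}\rangle.
$$

It is block triangular by (8). Within a diagonal block, whether an entry vanishes depends only on $a'-a$, and between $1$ and $s$ differences give nonzero entries. Applying Lemma 1 to each diagonal block yields

$$
\dim V'\ge\dim\mathcal C\ge r(1-3/m)P. \tag{10}
$$

### Step 4: A subspace with large load

In a complex basis of $V'$, the map $v\mapsto(Mv)|_I$ has polynomial entries. Setting every $z_a=1$ cannot increase its rank. By (9), the complex space

$$
Z=\operatorname{span}\{(\omega^{bp}e)_{b\in I}:\ e\in E'_{q,p},\ (q,p)\text{ a cell}\}
$$

has dimension less than $(r+1)|I|$. Since $V'\ne0$, we have $Z\ne0$. This excludes $r=0$, for which $|I|=1$. Thus $r\ge1$.

For $\rho\in Z^\perp$, put $\hat\rho(p)=\sum_{b\in I}\omega^{bp}\rho(b)$. Define

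$$
U_p=\{\hat\rho(p):\rho\in Z^\perp\}^\perp\subset\mathbb C^K.
$$

Then $E'_{q,p}\subset U_p$ for every $q$. By the Vandermonde determinant, the values $\hat\rho(0),\dots,\hat\rho(|I|-1)$ determine $\rho$. Consequently,

$$
(K-r-1)|I|<\dim Z^\perp\le|I|\max_p\,(K-\dim U_p),
$$

which gives $\min_p\dim U_p\le r$.

Let $E$ be $\mathbb C^K$ or one of the at most $t$ spaces $E_c$. The codimension of $E\cap U_p$ in $E$ is the rank of the matrix $(\hat\rho(p)^{\mathrm T}e)$, where $\rho$ and $e$ run over fixed bases of $Z^\perp$ and $E$. Each minor of this matrix is a combination of at most $|I|^K\le s$ characters of $p$. By Lemma 1, $\dim(E\cap U_p)$ attains its minimum for all but at most $3P/m$ values of $p$.

Call $p$ *regular* if it attains all these minima. At most $3(t+1)P/m$ values are not regular. The hypothesis of the theorem forces $(P^-)^\gamma\ge C$, so $m>3(t+1)$ and a regular value $p_0$ exists. Put $U=U_{p_0}$. Then $\dim U\le r$, and every regular $p$ satisfies

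$$
\dim E'_{q,p}\le\dim(E_{q,p}\cap U_p)=\dim(E_{q,p}\cap U).
$$

Summing over the cells and using (2) and (10), we obtain

$$
r(1-3/m)P\le\dim V'\le r\Lambda+3QK(t+1)P/m.
$$

Since $r\ge1$ and $m\ge(P^-)^\gamma/6$,

$$
\Lambda\ge\Big(1-\frac{3(1+QK(t+1))}{m}\Big)P>\big(1-C(P^-)^{-\gamma}\big)P.
$$

This contradicts the hypothesis. Hence $W=0$, and the theorem follows. ∎

## Appendix B: Proof of Theorem 5

For $Q=2$, the null vectors are the solutions of (6), where $d_0=0$ and $d_1,\dots,d_{P-1}$ are independent and uniform on the unit circle. We reduce the theorem to the following lemma.

**Lemma 4.** *Let $E_c\subset\mathbb C^2$ and $V=\bigoplus_cE_c$, with $\dim V<2P-P/k$. There is a nonzero linear functional $\varphi$ on $\mathbb C^2$ such that, with probability one, every solution $v\in V$ of (6) satisfies $\varphi(v_c)=0$ for all $c$.*

Suppose that three distinct scenes share an echo and have fewer than $2P-P/k$ targets in total. Define $v_c\in E_c\subset\mathbb C^3/\mathbb C(1,1,1)$ as in the proof of Theorem 3. Then $\dim V<2P-P/k$. Only finitely many spaces $V$ can occur, so Lemma 4 almost surely places all the $v_c$ on one line.

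It follows that $x_i=x+t_iu$ for distinct scalars $t_i$ and a nonzero null vector $u$ of $B$. Every cell in the support of $u$ is occupied in at least two scenes. By [1, Theorem 1], the spark of $B$ is almost surely $P-Q+2=P$. The scenes therefore have at least $2P$ targets, a contradiction. It remains to prove the lemma.

*Proof of Lemma 4.* In this proof, let $\mathbb F=\mathbb C(d_0,\dots,d_{P-1})$ and $\partial_a=\partial/\partial d_a$. Put

$$
(Mv)(b)=f_0(b)+d_bf_1(b),\qquad\mathcal C=MV_{\mathbb F}.
$$

A *null vector* means an element of $V_{\mathbb F}$ that solves (6) with the coefficient in row $0$ set to zero. For a null vector, $Mv$ is supported in $\{0\}$.

Outside the zero set of a nonzero polynomial in $d_1,\dots,d_{P-1}$, a basis of the null vectors specializes to a basis of the solutions in $V$. It is therefore enough to find a complex functional $\varphi$ that annihilates all entries of all null vectors. We may assume that a nonzero null vector exists.

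As in (7), the substitution $d_a\mapsto d_{a+1}$, combined with multiplication of $v_{q,p}$ by $\omega^{-p}$, shifts the support of $Mv$. The substitution $d_a\mapsto-d_a$, combined with multiplication by $(-1)^q$, preserves that support.

For $\Gamma\subset\mathbb Z_P$, let $\mathcal C_\Gamma$ be the space of vectors in $\mathcal C$ supported in $\Gamma$. Its dimension is unchanged by translating $\Gamma$. Call a subgroup $H$ *rich* if $\dim\mathcal C_H\ge2|H|-1$. Summing over cosets gives

$$
\frac{P}{|H|}\dim\mathcal C_H\le\dim V<2P-P/k.
$$

Hence every rich subgroup has $|H|\le2$ and $\dim\mathcal C_H=2|H|-1$.

The trivial subgroup is rich. To see this, take a nonzero null vector $v$. If $Mv\ne0$, it is supported at one point. If $Mv=0$, then $f_1(a)\ne0$ for some $a$, and $M\partial_av=-(\partial_aM)v$ is nonzero and supported at $a$.

Let $H$ be the largest rich subgroup. Let $W\subset V_{\mathbb F}$ be the inverse image under $M$ of $\bigoplus_\Gamma\mathcal C_\Gamma$, where $\Gamma$ runs over the cosets of $H$. This space contains all null vectors. It is spanned by those $v$ for which $Mv$ is supported in a single coset.

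We claim that $W$ is closed under differentiation. If $Mv$ is supported in $\Gamma$, then $g=M\partial_av$ is supported in $\Gamma\cup(a+H)$. Consider the image of $g$ in

$$
\bigoplus_\Gamma\big((\mathbb F^2)^\Gamma/\mathcal C_\Gamma\big),
$$

which has one coordinate for each coset. This image cannot have exactly one nonzero coordinate, by the definition of $\mathcal C_\Gamma$.

Suppose that it has two, in cosets differing by $h$. Let $H'$ be generated by $H$ and $h$, and let $n=|H'|/|H|\ge2$. The shifts of $g$ by $0,h,\dots,(n-2)h$ are supported in one coset of $H'$. Their images are independent, because their supports are the successive edges of a path. Thus

$$
\dim\mathcal C_{H'}\ge n(2|H|-1)+(n-1)=2|H'|-1,
$$

contrary to the choice of $H$. The image of $g$ is therefore zero, which proves the claim.

By Lemma 2 and the two symmetries, $W=V'_{\mathbb F}$ for a complex space $V'=\bigoplus_cE'_c$. There are two cases.

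*Case $|H|=1$.* Write $\mathcal C_H=\lambda^\perp$ with $0\ne\lambda\in\mathbb F^2$. Every $e\in E'_{q,p}$ satisfies $d_0^{\,q}\lambda^{\mathrm T}e=0$. All the $E'_c$ thus lie in one complex line, and we let $\varphi$ annihilate that line.

*Case $|H|=2$.* Here $H=\{0,P/2\}$, and $\mathcal C_H=(\lambda_0,\lambda_1)^\perp$ for vectors $\lambda_0,\lambda_1\in\mathbb F^2$ that are not both zero. With $\delta=d_{P/2}/d_0$, every $e\in E'_{q,p}$ satisfies

$$
(\lambda_0+\eta\lambda_1)^{\mathrm T}e=0,\qquad\eta=(-1)^p\delta^q.
$$

The values $\eta\in\{1,-1,\delta,-\delta\}$ divide the cells into four classes. Let $Z_\eta$ be the sum of the spaces $E'_c$ in class $\eta$.

If $\lambda_0,\lambda_1$ are dependent, then at least three of the vectors $\lambda_0+\eta\lambda_1$ are nonzero multiples of one vector. Three of the $Z_\eta$ then lie in one complex line.

If $\lambda_0,\lambda_1$ are independent, each $Z_\eta$ has dimension at most one. Were all four nonzero, they would be complex lines obtained from $1,-1,\delta,-\delta$ by a projective transformation over $\mathbb F$. The cross-ratio $((1-\delta)/(1+\delta))^2$ would then be constant, which it is not. Hence some $Z_\eta$ is zero.

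In either situation, we can choose $\varphi\ne0$ to annihilate two of the $Z_\eta$, at least one of them with $q=1$. For a null vector $v$, the scalar null vector $(\varphi(v_c))_c$ is then supported in the other two classes. At least one of those has $q=0$.

Let $f$ be the Fourier sum of this scalar vector over one class, so that $f(b+P/2)=\pm f(b)$. On the pair of rows $\{b,b+P/2\}$, the class contributes $f(b)(1,\pm1)$ if $q=0$, and $f(b)(d_b,\pm d_{b+P/2})$ if $q=1$. Each of the directions $(1,\pm1)$ is independent of each of the other three, even when $d_0$ is replaced by zero. Both remaining Fourier sums therefore vanish at every $b$. Hence $\varphi(v_c)=0$ for all $c$. ∎
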